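# Prediction error after unrestricted model search with sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tian (2020) estimated the prediction error of least squares after variable selection, assuming Gaussian noise, small models and accurate selection, and asked whether sub-Gaussian noise would suffice. Bounded noise presents an obstacle: a randomized response can leave the support of the data, where the selection rule may behave arbitrarily. We overcome it by randomizing with signed weights. For bounded means and a known noise law, our estimator of the realized prediction error is consistent uniformly over all designs and selection rules, with no condition on model size or accuracy. This holds for every sub-Gaussian density that is positive on some interval and, at a polynomial rate, for every finitely supported law. Some regularity is necessary: we construct a bounded noise law under which no estimator improves on the worst-case rate of $C_p$. In Tian's sparse regime we show that unknown sub-Gaussian noise suffices, and improve the rate from $n^{-1/2}$ to $n^{-1}$.

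## 1. Introduction

We observe
$$
y=\mu+\epsilon\in\mathbb R^n,\qquad \epsilon_1,\dots,\epsilon_n\ \text{i.i.d. with law }F,
$$
where $F$ has mean zero and variance $\sigma^2$. A selection rule $\hat M(y)$ picks a model from a collection $\mathcal M$ of sets of columns of a fixed matrix $X\in\mathbb R^{n\times p}$. The fit is $\hat\mu(y)=H_{\hat M(y)}y$, where $H_M$ projects onto the columns in $M$. With $y_{new}$ an independent copy of $y$, the realized and expected prediction errors are
$$
\mathrm{err}=\mathbb E\big[\|y_{new}-\hat\mu(y)\|^2\mid y\big]=n\sigma^2+\|\hat\mu(y)-\mu\|^2,\qquad \mathrm{Err}=\mathbb E\,\mathrm{err}.
$$

Tian (2020) draws $\omega\sim N(0,\alpha\sigma^2I)$, sets $y^*=y+\omega$ and $y^-=y-\omega/\alpha$, and reports
$$
\widehat{\mathrm{Err}}_\alpha=\|y^--H_{\hat M(y^*)}y\|^2+2\sigma^2\operatorname{tr}H_{\hat M(y^*)}-n\sigma^2/\alpha .
$$
The main result of that paper (Corollary 3.11 of the arXiv version) is that $n^{-2}\mathbb E(\widehat{\mathrm{Err}}_\alpha-\mathrm{Err})^2=O(n^{-1/2})$ for $\alpha=n^{-1/4}$. It assumes Gaussian noise, models of size at most $K$ with $K^2\log p=O(\sqrt n)$, and $\mathbb E\|(I-H_{\hat M})\mu\|^4=O(n)$ at noise levels near $\sigma^2$. Its discussion suggests that sub-Gaussian noise should be enough.

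Related work falls into three groups.

- **Covariance penalties.** $C_p$ (Mallows, 1973) treats a fixed model. SURE (Stein, 1981) treats weakly differentiable rules, and Bellec and Zhang (2021) bound its error. Tibshirani (2015) and Mikkelsen and Hansen (2018) give corrections for jumps. Fourdrinier and Wells (2012) survey estimation of the realized loss.
- **Gaussian randomization.** Oliveira, Lei and Tibshirani (2024) extend Tian's construction to arbitrary rules and analyze its bias and variance. Liu, Panigrahi and Soloff (2026) and Chattopadhyay, Liu and Panigrahi (2026) reduce its Monte Carlo variance.
- **Other noise laws.** Averkamp and Houdré (2006), Raphan and Simoncelli (2011) and Monroy, Bacca and Tachella (2024) give unbiased risk identities. Fathi et al. (2022) bound the bias of SURE for differentiable rules. These results do not give consistency after an arbitrary search.

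A simple example shows the difficulty. Let the noise be uniform on $[-1,1]$, with $\mu=0$ and $X=I$. Select no variable if $\|y\|_\infty\le1$, and all variables otherwise. Then $\mathrm{err}=n\sigma^2$ almost surely. But for $\alpha=n^{-1/4}$ the vector $y^*$ leaves the cube with probability tending to one, and $\widehat{\mathrm{Err}}_\alpha/n\to2\sigma^2$ in probability. Since $\mu$ is unknown, the analyst cannot tell which perturbations stay in the support.

We prove three results.

1. Our main result, Theorem 3.2, removes all conditions on the search for a class of noise laws that includes the Rademacher, binomial, uniform, beta and truncated normal laws. It assumes that $F$ is known and the means are bounded. The method uses signed weights to cancel the contribution of refits outside the support.
2. Theorem 4.1 strengthens Tian's theorem in its own regime. The noise may be unknown and sub-Gaussian, the size condition becomes $K\log p=O(\sqrt n)$, and the rate becomes $n^{-1}$.
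3. Theorem 4.2 shows that sub-Gaussianity alone does not permit an unrestricted search. For one fixed, known, bounded noise law, the error cannot be of smaller order than $\min\{1,\log|\mathcal M|/n\}$ in the worst case. This matches the bound for $C_p$.

### 1.1 Organization

Section 2 defines the estimator and Section 3 proves its consistency. Section 4 treats small searches, the lower bound and the number of refits. Section 5 discusses limitations, and Section 6 proves the lemmas.

## 2. Method of estimation

Assume that $\mu\in\mathcal I^n$, where $\mathcal I=[-R,R]$. We allow any Borel rule with $\|\hat\mu(y)\|\le\|y\|$, which includes least squares after any selection. Write $\langle u,u'\rangle_n=n^{-1}\sum_iu_iu_i'$, with norm $\|\cdot\|_n$.

We shall build a vector $\tilde\mu(y)$ whose error is nearly orthogonal to $\hat\mu(y)$, and report
$$
\widehat{\mathrm{err}}=\|y-\hat\mu\|^2+2\langle\hat\mu,\,y-\tilde\mu\rangle. \tag{2.1}
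$$
Expanding the squares gives
$$
\widehat{\mathrm{err}}-\mathrm{err}=\big(\|y\|^2-\mathbb E\|y\|^2\big)-2n\langle\hat\mu,\tilde\mu-\mu\rangle_n . \tag{2.2}
$$
Thus $\tilde\mu$ plays the part of the validation vector $y^-$.

### 2.1 Signed randomization

Let $P_x$ be the law of $x+\epsilon_1$, and write $P_xg=\int g\,dP_x$. For a signed Borel kernel $k(s,dt)$ on $\mathbb R$, put
$$
|k|(s)=\|k(s,\cdot)\|_{TV},\qquad \|k\|^2=\sup_{x\in\mathcal I}P_x|k|^2,\qquad P_xk=\int P_x(ds)\,k(s,\cdot).
$$
Here $\|\cdot\|_{TV}$ is the total mass of the variation. All our kernels have $|k|$ finite everywhere and $\|k\|<\infty$.

We need two kinds of kernel. The first imitates, in expectation, a fresh draw of one coordinate.

**Definition 2.1.** The pair $(k_0,k_1)$ is *$\eta$-regenerating* if, for all $x\in\mathcal I$,
$$
\|P_xk_0-P_x\|_{TV}\le\eta,\qquad \|P_xk_1-xP_x\|_{TV}\le\eta .
$$

Inverting the noise operator to obtain unbiasedness is familiar; see Raphan and Simoncelli (2011). It is not enough here, because $\tilde\mu$ may correlate with the signed weights. The second kernel prevents this by making $\tilde\mu$ insensitive to single coordinates.

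For a measurable map $g$ from $\mathbb R$ to the unit ball of a separable Hilbert space, let
$$
V_x(g)=P_x\|g-P_xg\|^2,\qquad W_x(g)=\operatorname{Var}_{P_x}\big(\|g\|^2\big),
$$
$$
Q_x(k,g)=\int P_x(ds)\int k(s,dt)\,\langle g(s),\,g(t)-g(s)\rangle .
$$

**Definition 2.2.** A kernel $k$ is a *$(\delta,\Gamma)$-stabilizer* if, for all such $g$ and all $x\in\mathcal I$,
$$
Q_x(k,g)\le -V_x(g)+\Gamma\sqrt{W_x(g)}+\delta .
$$

Suppose, for illustration, that $P_x\ge c\nu$ for a probability measure $\nu$ and all $x\in\mathcal I$. Then the identity
$$
2\langle h,h'-h\rangle=\|h'\|^2-\|h\|^2-\|h'-h\|^2 \tag{2.3}
$$
shows that $k(s,\cdot)=2\nu$ is a $(0,c^{-1/2})$-stabilizer. For bounded noise and large $R$, the laws $P_{-R}$ and $P_R$ are mutually singular, so no such $\nu$ exists. Our main task is to construct stabilizers in this situation.

### 2.2 The estimator

Fix $T>0$, and let $v(y)$ be $\hat\mu(y)/T$ with each coordinate clipped to $[-1,1]$. Let $y^{i,t}$ be $y$ with its $i$th coordinate replaced by $t$. For $m:\mathbb R^n\to\mathcal I^n$, define
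$$
Sm(y)=\frac1n\sum_{i}\int\big(m(y^{i,t})-m(y)\big)\,k(y_i,dt),
$$
$$
Gm(y)=\frac1n\sum_{i}\int v(y^{i,t})\,v_i(y^{i,t})\,\big\{k_1(y_i,dt)-m_i(y^{i,t})\,k_0(y_i,dt)\big\}.
$$

**Algorithm 1.** The inputs are kernels $k_0,k_1,k$, numbers $T,\Lambda,\theta>0$ and a positive integer $B$.

1. Set $m^{(0)}\equiv0$.
2. Given $m^{(b)}$, obtain $m^{(b+1)}$ by clipping each coordinate of $m^{(b)}+\theta(\Lambda Sm^{(b)}+Gm^{(b)})$ to $\mathcal I$.
3. Put $\tilde\mu=B^{-1}\sum_{b=0}^{B-1}m^{(b)}(y)$ and return (2.1).

The term $Gm$ imitates a gradient step for $\frac12\langle v,m-\mu\rangle_n^2$. The telescoping argument used below is the standard one for projected gradient methods (Zinkevich, 2003). Repeatedly correcting a predictor along test functions is also the idea behind multiaccuracy (Hébert-Johnson et al., 2018).

## 3. Consistency without conditions on the search

**Assumption 3.1.** The law $F$ has a finite fourth moment, and $F$ or its reflection satisfies one of the following.

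(a) It has a density that is positive almost everywhere on some interval, and $\mathbb Ee^{-\lambda\epsilon_1}<\infty$ for all $\lambda>0$.

(b) Its support has a smallest point, at distance at least $a>0$ from the rest of the support.

Condition (a) holds for every sub-Gaussian density that is continuous and nonzero at one point. Condition (b) holds for every finitely supported law.

**Theorem 3.2.** *Let $F$ satisfy Assumption 3.1 and let $R>0$. There are numbers $\rho_n\to0$ and inputs to Algorithm 1, all depending only on $F$, $R$ and $n$, with the following property. For every Borel rule with $\|\hat\mu(y)\|\le\|y\|$ and every $\mu\in[-R,R]^n$,*
$$
\frac{\mathbb E(\widehat{\mathrm{err}}-\mathrm{err})^2}{n^2}\le\rho_n,\qquad
\frac{\mathbb E(\widehat{\mathrm{err}}-\mathrm{Err})^2}{n^2}\le2\rho_n+2\operatorname{Var}\Big(\frac{\mathrm{err}}n\Big).
$$
*Under (b) one can take $\rho_n=O\big(n^{-2^{-J-3}}\big)$, where $J=\lfloor2R/a\rfloor$.*

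The variance term cannot be dropped. Take Rademacher noise and $\hat\mu=y\,\mathbb I(y_1>0)$. The means $0$ and $(2,0,\dots,0)$ give $\mathrm{Err}=3n/2$ and $\mathrm{Err}=2n$, yet the two laws of $y$ agree on an event of probability $1/2$.

### 3.1 Error of the recursion

**Proposition 3.3.** *Let $(k_0,k_1)$ be $\eta$-regenerating and let $k$ be a $(\delta,\Gamma)$-stabilizer. Put $\kappa=\|k_1\|+R\|k_0\|$, $N=2R\Lambda\|k\|+\kappa$ and $\theta=R/(N\sqrt B)$. For every Borel $v:\mathbb R^n\to[-1,1]^n$ and every $\mu\in\mathcal I^n$,*
$$
\mathbb E\langle v,\tilde\mu-\mu\rangle_n^2\le 2R(1+R)\eta+\frac{(\kappa+2R)^2}{4\Lambda}+4R^2\Lambda\Big(\delta+\frac\Gamma{\sqrt n}\Big)+\frac{RN}{\sqrt B}. \tag{3.1}
$$

*Proof.* Fix a Borel map $m:\mathbb R^n\to\mathcal I^n$ and put $d=m-\mu$, so that $\|d\|_n\le2R$. Let $\mathbb E_i$ integrate over $y_i$ alone.

*The term $Sm$.* Regard $g_i(t)=d(y^{i,t})/(2R)$ as an element of the Hilbert space of $\mathbb R^n$-valued functions of $y_{-i}$, with squared norm $\mathbb E\|\cdot\|_n^2$. It lies in the unit ball for every $t$, including those outside the support of $y_i$. By independence,
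$$
\mathbb E\langle d,Sm\rangle_n=\frac{4R^2}n\sum_iQ_{\mu_i}(k,g_i).
$$
Let $Z=\|d\|_n^2/(4R^2)\in[0,1]$. Then $\|g_i(y_i)\|^2=\mathbb E[Z\mid y_i]$. The variables $\mathbb E[Z\mid y_i]-\mathbb EZ$ are projections of $Z-\mathbb EZ$ onto mutually orthogonal subspaces, so
$$
\sum_iW_{\mu_i}(g_i)\le\operatorname{Var}Z\le1 .
$$
Put $\bar V=n^{-1}\sum_iV_{\mu_i}(g_i)$. Definition 2.2 and the Cauchy–Schwarz inequality give
$$
\mathbb E\langle d,Sm\rangle_n\le4R^2\big(-\bar V+\Gamma n^{-1/2}+\delta\big). \tag{3.2}
$$

*The term $Gm$.* Write $Gm=n^{-1}\sum_iG_i$, and put $G_i^0=-v(y)v_i(y)d_i(y)$. Then $n^{-1}\sum_iG_i^0=-v\langle v,d\rangle_n$. The difference $\Delta_i=G_i-G_i^0$ satisfies
$$
\mathbb E\|\Delta_i\|_n^2\le(\kappa+2R)^2,\qquad \|\mathbb E_i\Delta_i\|_n\le(1+R)\eta,
$$
the second bound by Definition 2.1. Since $\mathbb E\|d-\mathbb E_id\|_n^2=4R^2V_{\mu_i}(g_i)$,
$$
\begin{aligned}
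\mathbb E\langle d,\Delta_i\rangle_n&=\mathbb E\langle d-\mathbb E_id,\Delta_i\rangle_n+\mathbb E\langle\mathbb E_id,\mathbb E_i\Delta_i\rangle_n\\
&\le2R(\kappa+2R)\sqrt{V_{\mu_i}(g_i)}+2R(1+R)\eta .
\end{aligned}
$$
Averaging over $i$ gives
$$
\mathbb E\langle d,Gm\rangle_n\le-\mathbb E\langle v,d\rangle_n^2+2R(\kappa+2R)\sqrt{\bar V}+2R(1+R)\eta. \tag{3.3}
$$

*Telescoping.* Let $r_0$ be the sum of the first three terms on the right of (3.1). Add $\Lambda$ times (3.2) to (3.3) and maximize over $\bar V\ge0$. This gives
$$
\mathbb E\langle d,\Lambda Sm+Gm\rangle_n\le-\mathbb E\langle v,d\rangle_n^2+r_0 .
$$
Also $\mathbb E\|\Lambda Sm+Gm\|_n^2\le N^2$. Clipping does not increase the distance to $\mu$, so $d^{(b)}=m^{(b)}-\mu$ satisfies
$$
\mathbb E\|d^{(b+1)}\|_n^2\le\mathbb E\|d^{(b)}\|_n^2-2\theta\,\mathbb E\langle v,d^{(b)}\rangle_n^2+2\theta r_0+\theta^2N^2 .
$$
Sum over $b<B$ and use $\|d^{(0)}\|_n\le R$. The average of $\mathbb E\langle v,d^{(b)}\rangle_n^2$ is at most
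$$
r_0+\frac{R^2}{2\theta B}+\frac{\theta N^2}2=r_0+\frac{RN}{\sqrt B}.
$$
Jensen's inequality gives (3.1). ∎

### 3.2 The choice of kernels

The next two lemmas are proved in Section 6.

**Lemma 3.4.** *Under Assumption 3.1(a), an $\eta$-regenerating pair exists for every $\eta>0$. For every $\delta>0$ there is a $(\delta,\Gamma)$-stabilizer with $\Gamma<\infty$.*

**Lemma 3.5.** *Under Assumption 3.1(b), a $0$-regenerating pair exists. For every $\delta\in(0,1]$ there is a $(\delta,\Gamma)$-stabilizer with $\Gamma\le C\delta^{1-2^J}$, where $C$ depends only on $F$ and $R$.*

Both constructions cut $\mathcal I$ into short blocks. The kernel for one block has almost no effect on means to its right. Its harmful effect on a mean $x$ to its left is bounded by a multiple of $V_x(g)$, which a stronger kernel for the block containing $x$ can absorb.

*Proof of Theorem 3.2.* Let $r_n$ denote the right side of (3.1).

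Under (a), choose in turn $\eta$ with its pair, $\Lambda$, $\delta$ with its stabilizer, and $B$. This makes $\limsup_n r_n$ as small as we wish. A diagonal choice gives $r_n\to0$.

Under (b), take $\eta=0$, $\delta=n^{-2^{-J-1}}$, $\Lambda=\delta^{-1/2}$ and $B\ge N^2/\delta$. Then $\Gamma/\sqrt n\le C\delta$, so $r_n=O(\delta^{1/2})$.

Since $(|x|-T)_+\le x^2/(4T)$ and $\|\tilde\mu-\mu\|_\infty\le2R$,
$$
|\langle\hat\mu-Tv,\tilde\mu-\mu\rangle_n|\le\frac{R\|\hat\mu\|_n^2}{2T}\le\frac{R\|y\|_n^2}{2T}.
$$
The moment assumption gives $\mathbb E\|y\|_n^4\le C$ and $\operatorname{Var}\|y\|^2\le Cn$. Hence (2.2) yields
$$
n^{-2}\mathbb E(\widehat{\mathrm{err}}-\mathrm{err})^2\le C\big(n^{-1}+T^2r_n+T^{-2}\big).
$$
Taking $T=r_n^{-1/4}$ proves the first bound and the stated rate. The second bound follows from the first. ∎

## 4. Further properties

### 4.1 Small searches and unknown noise

In this subsection the noise law is unknown. The $\epsilon_i$ are independent and centered, with known variance $\sigma^2$ and $\mathbb Ee^{t\epsilon_i}\le e^{\tau^2t^2/2}$ for all $t$. Suppose that every $H_M$ has rank at most $K$, and put
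$$
L=\min\{n,\ 1+K+\log|\mathcal M|\},\qquad A^2=\max_{y'\in\{y,y^*\}}\mathbb E\|(I-H_{\hat M(y')})\mu\|^4 .
$$
Let $C_p=\|y-\hat\mu\|^2+2\sigma^2\operatorname{tr}H_{\hat M(y)}$.

**Theorem 4.1.** *For every $\mu\in\mathbb R^n$ and $0<\alpha\le1$,*
$$
\mathbb E(\widehat{\mathrm{Err}}_\alpha-\mathrm{Err})^2\le C_\tau\,\alpha^{-2}(n+L^2+A^2).
$$
*If $\mu\in[-R,R]^n$, then also $n^{-2}\mathbb E(C_p-\mathrm{err})^2\le C_{\tau,R}\,L/n$.*

Suppose that models have at most $K$ variables, $K\log p=O(\sqrt n)$ and $A^2=O(n)$. Then $\alpha=n^{-1/4}$ gives Tian's rate for sub-Gaussian noise, and a fixed $\alpha$ gives the rate $n^{-1}$.

*Proof.* Let $\Pi_M$ project onto the span of $\mu$ and the range of $H_M$, and put $Z(\xi)=\max_M\|\Pi_M\xi\|^2$. Suppose that $\xi$ has independent centered coordinates with sub-Gaussian variance proxy $s^2$. The unit spheres of these subspaces have $1/2$-nets of total size at most $5^{K+1}|\mathcal M|$. A union bound gives
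$$
\mathbb P\big\{Z(\xi)>8s^2\big(\log(5^{K+1}|\mathcal M|)+t\big)\big\}\le e^{-t}.
$$
Together with $Z(\xi)\le\|\xi\|^2$, this shows $\|Z(\xi)\|_{L^2}\le Cs^2L$. We apply it to $\epsilon$ and to $\epsilon^-=y^--\mu$, for which $s^2\le2\tau^2/\alpha$.

For any $M$, the vector $e_M=H_My-\mu$ lies in the range of $\Pi_M$, and
$$
\|e_M\|^2\le Z(\epsilon)+\|(I-H_M)\mu\|^2 .
$$
Thus $0\le\mathrm{Err}-n\sigma^2\le C(L+A)$. With $M=\hat M(y^*)$,
$$
|\widehat{\mathrm{Err}}_\alpha-n\sigma^2|\le\big|\|\epsilon^-\|^2-\mathbb E\|\epsilon^-\|^2\big|+Z(\epsilon^-)+2\|e_M\|^2+2\sigma^2L .
$$
The right side has $L^2$ norm at most $C(\sqrt n+L+A)/\alpha$, which proves the first claim.

With $M=\hat M(y)$,
$$
C_p-\mathrm{err}=\|\epsilon\|^2-n\sigma^2-2\langle\epsilon,e_M\rangle+2\sigma^2\operatorname{tr}H_M .
$$
Since $|\langle\epsilon,e_M\rangle|\le Z(\epsilon)+R\sqrt{nZ(\epsilon)}$ and $1\le L\le n$, the second claim follows. ∎

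This proof uses only a standard maximal inequality. It also shows that Tian's assumptions force $\mathrm{Err}=n\sigma^2+O(\sqrt n)$. Theorem 3.2 covers searches that change the prediction error by an amount of order $n$.

### 4.2 A bounded noise law for which $C_p$ is rate optimal

**Theorem 4.2.** *There are a centered law $F$ on $[-4,4]$ and constants $c,n_0>0$ with the following property. For all $n\ge n_0$ and $p\ge3$, there are a design with at most $p$ columns and a rule selecting one column such that every estimator $\hat T$ satisfies*
$$
\sup_{\mu\in[0,7]^n}\frac{\mathbb E(\hat T-\mathrm{err})^2}{n^2}\ge c\min\Big\{1,\frac{\log p}n\Big\}.
$$

Together, Theorems 4.1 and 4.2 show that $L/n$ is the exact worst-case rate over sub-Gaussian laws, even when the law is known. In particular, Theorem 3.2 fails if Assumption 3.1 is replaced by boundedness of the noise.

The construction makes each observation compatible with exactly two equally likely labels. This is a channel of zero dispersion in the sense of Polyanskiy, Poor and Verdú (2010). We combine it with a random parity-check code, as in Elias (1955).

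Let $\iota,\gamma_1,\gamma_2,\dots$ be independent fair bits. Put
$$
\zeta_b=\sum_{\ell\ge1,\ \ell\equiv b\ (\mathrm{mod}\ 2)}\gamma_\ell2^{-\ell^2}\quad(b=0,1),\qquad \epsilon^\circ=5\iota+\zeta_\iota,
$$
and let $F$ be the law of $\epsilon^\circ-\mathbb E\epsilon^\circ$.

Let $U$ be uniform on $[0,1]$ and let $\zeta'_b$ be a copy of $\zeta_b$. Denote by $f_b$ and $f_{bb'}$ the densities of $U+\zeta_b$ and $U+\zeta_b+\zeta'_{b'}$, with independent summands. They are supported in $[0,2]$ and $[0,3]$, and $f_{01}=f_{10}$.

For a large even integer $r$, put $j_b=(r+b)^2$ and $s_b(x)=(-1)^{\lfloor2^{j_b}x\rfloor}$. To a label $(b,\beta)\in\mathbb F_2^2$ attach the random mean $5b+\vartheta$, where $\vartheta$ has density $(1+(-1)^\beta s_b)f_b$. This is a density because $U+\zeta_b$ is uniform modulo one.

**Lemma 4.3.** *As $r\to\infty$, the $L^1$ distance between the density of $5b+\vartheta+\epsilon^\circ$ and*
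$$
q_{b,\beta}(z)=\tfrac12f_{bb}(z-10b)+\tfrac12\big(1+(-1)^\beta s_b(z)\big)f_{01}(z-5)
$$
*tends to zero.*

*Proof of Theorem 4.2.* Let $m=\lfloor\min\{\log_3p,\ n/400^2\}\rfloor$, which is positive for large $n$. Set $\mu_i=7$ for $i>m$. Given a word $\xi\in(\mathbb F_2^2)^m$, draw the first $m$ means independently according to its labels. Write $z_i=y_i+\mathbb E\epsilon^\circ$.

*The ideal model.* First suppose that $z_i$ has exactly the density $q_{\xi_i}$ for $i\le m$. Each observation is compatible with two labels, and these have equal likelihood:

- on $[0,3]$, the labels $(0,0)$ and $(0,1)$;
- on $[10,13]$, the labels $(1,0)$ and $(1,1)$;
- on $[5,8]$, the labels $(0,\beta_0)$ and $(1,\beta_1)$, where $(-1)^{\beta_b}=s_b(z_i)$.

Let $d_i\in\mathbb F_2^2$ be the difference of the two labels. Under $f_{01}$, the signs $s_0$ and $s_1$ are independent and fair. So, whatever the true label, $d_i$ equals $(0,1)$, $(1,0)$ or $(1,1)$ with probabilities $1/2$, $1/4$ and $1/4$. The compatible words form the coset $\xi+\mathcal D$, where $\mathcal D=\prod_i\{0,d_i\}$ has dimension $m$ and is independent of $\xi$.

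*The code.* Let $\mathcal C$ be the kernel of a uniformly random linear map $\mathbb F_2^{2m}\to\mathbb F_2^{m-1}$. Given $\mathcal D$, the set $\mathcal C\cap\mathcal D$ has exactly two elements with probability $\prod_{j=2}^m(1-2^{-j})\ge1/2$. By symmetry, its nonzero element is then uniform on $\mathcal D\setminus\{0\}$.

On this event, let $w$ count the labels of that element whose first bit is one. Otherwise put $w=0$. Then $\mathbb Ew\ge m/8$. Fix a code $\mathcal C$ for which this inequality holds, and draw $\xi$ uniformly from it. Since $w\le m$, we have $\mathbb P(w\ge m/16)\ge1/16$.

Call $y$ *ambiguous* if exactly two codewords are compatible with it and their vectors of first bits, $b,b'\in\{0,1\}^m$, differ in at least $m/16$ places. In the ideal model this has probability at least $1/16$, and the two codewords then have posterior probability $1/2$ each.

*The rule.* The design has the $3^m$ columns
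$$
x_u=\big(u/\sqrt m,\ \mathbf 1_{n-m}/\sqrt{n-m}\big),\qquad u\in\{-1,0,1\}^m .
$$
For ambiguous $y$, select $u=b-b'$, with the two codewords in lexicographic order. Otherwise select $u=0$. Then $\hat\mu=\hat c\,x_u$. We have $|y_i|\le11$ for all $i$ and $y_i\ge3$ for $i>m$, so
$$
\hat c=\langle x_u,y\rangle/\|x_u\|^2\ge\big(3\sqrt{n-m}-11\sqrt m\big)/2\ge\sqrt n .
$$

Fix an ambiguous $y$, and let $\mu,\mu'$ be any means that the two codewords can generate. For $i\le m$ we have $\mu_i\in5b_i+[0,2]$ and $\mu_i'\in5b_i'+[0,2]$. Hence $\langle x_u,\mu-\mu'\rangle\ge3\sqrt m/16$, and
$$
\|\hat\mu-\mu'\|^2-\|\hat\mu-\mu\|^2\ge\tfrac38\sqrt{nm}-49m\ge\tfrac14\sqrt{nm}.
$$

Let $\mathcal E(\xi,y)$ be the set of values of $\mathrm{err}$ at $y$, as $\mu$ ranges over the box associated with $\xi$. In the ideal model, any estimator lies at distance at least $\sqrt{nm}/8$ from $\mathcal E(\xi,y)$ with probability at least $1/32$.

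By Lemma 4.3, we can choose $r$ so large that the true and ideal laws of $(\xi,y)$ differ by at most $1/64$ on every event. The true Bayes risk is then at least $nm/64^2$, which proves the theorem. ∎

### 4.3 The number of refits

Algorithm 1 has a Monte Carlo form. At each level, draw one uniform index $i$ and three uniform seeds. Use the seeds to sample from the normalized variations of $k(y_i,\cdot)$, $k_0(y_i,\cdot)$ and $k_1(y_i,\cdot)$. Weight each draw by its sign and the total variation of its measure.

Conditionally on earlier levels, the update has the same mean and the same second-moment bound $N^2$. So Proposition 3.3 still holds. One evaluation of $m^{(b+1)}$ then needs three evaluations of $m^{(b)}$ and two refits. The total is $O(3^B)$ refits, which for a fixed accuracy does not depend on $n$, $p$ or the selection rule.

## 5. Discussion

Sub-Gaussian noise suffices for small searches. For unrestricted searches with bounded means it suffices under Assumption 3.1, and can fail without it. Our results have the following limits.

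- Theorem 3.2 needs the noise law and a bound on the means. Theorem 4.1 is the statement that contains Tian's theorem without additional hypotheses.
- We give no rate under Assumption 3.1(a). Under (b), the exponent deteriorates quickly with $R$, and we do not claim that it is optimal.
- The number of refits in Section 4.3 is far too large for practical use.
- Theorem 4.2 concerns the realized error. We have not proved the same lower bound for $\mathrm{Err}$ among rules whose realized error concentrates.

## 6. Proof of the lemmas

Reflecting or translating $F$ only reflects or translates the kernels, so we may do either. We write $V_x$ and $W_x$ for $V_x(g)$ and $W_x(g)$.

For $\|h\|\le1$, the quantities $\langle g(s),g(t)-g(s)\rangle$ and $\langle h,g(t)-h\rangle$ differ by at most $3\|g(s)-h\|$. Hence
$$
Q_x(k,g)\le\int\langle h,g-h\rangle\,d(P_xk)+3\int|k|(s)\,\|g(s)-h\|\,P_x(ds). \tag{6.1}
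$$

*Proof of Lemma 3.5.* Translate so that $F=q\delta_0+F_1$, with $q>0$ and $F_1$ supported on $[a,\infty)$. Let $\Psi(s,\cdot)$ be the restriction to $\mathcal I$ of
$$
\delta_s*\sum_{j=0}^J(-1)^jq^{-j-1}F_1^{*j}.
$$
Then $|\Psi|\le C_0:=\sum_{j\le J}q^{-j-1}$. Convolution of the sum with $F$ telescopes to $\delta_0+(-1)^Jq^{-J-1}F_1^{*(J+1)}$. Since $(J+1)a>2R$, it follows that $P_x\Psi=\delta_x$ for $x\in\mathcal I$.

For bounded Borel $\lambda:\mathcal I\to\mathbb R$, the kernel
$$
k^\lambda(s,\cdot)=\int\Psi(s,dz)\,\lambda(z)P_z
$$
therefore satisfies $P_xk^\lambda=\lambda(x)P_x$. The choices $\lambda(z)=1$ and $\lambda(z)=z$ give a $0$-regenerating pair.

For the stabilizer, put $\lambda_0=4$ and $\lambda_j=9C_0^2\lambda_{j-1}^2/\delta$. Let $\lambda(z)=\lambda_{\lfloor(R-z)/a\rfloor}$ on $\mathcal I$, and $\lambda(z)=0$ for $z>R$. This function is nonincreasing. Fix $x\in\mathcal I$ and split $k^\lambda=k'+k''$, where
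$$
k'(s,\cdot)=q^{-1}\lambda(x)\,\mathbb I(s=x)\,P_x .
$$
Then $P_xk''=0$. For $P_x$-almost every $s$, the measure $\Psi(s,\cdot)-q^{-1}\mathbb I(s=x)\delta_x$ is carried by $[x+a,R]$. So $|k''|(s)\le C_0\lambda(x+a)$, and (6.1) with $h=P_xg$ gives
$$
Q_x(k'',g)\le3C_0\lambda(x+a)\sqrt{V_x}\le\tfrac14\lambda(x)V_x+\delta .
$$
By (2.3) and $P_x\{x\}=q$,
$$
Q_x(k',g)=\tfrac12\lambda(x)\big(P_x\|g\|^2-\|g(x)\|^2-P_x\|g-g(x)\|^2\big)\le\tfrac12\lambda(x)\big(\sqrt{W_x/q}-V_x\big).
$$
Adding the two bounds proves the lemma, since $4\le\lambda(x)\le\lambda_J\le C\delta^{1-2^J}$. ∎

For Lemma 3.4 we need an approximate inverse of the noise operator that is small to the right of a given point. An *exponential sum* is a finite sum $\phi(x)=\sum_\ell c_\ell e^{-\lambda_\ell x}$ with all $\lambda_\ell>0$. Define
$$
\bar\phi(x)=\sum_\ell|c_\ell|e^{-\lambda_\ell x},\qquad \phi^\sharp(s)=\sum_\ell\frac{c_\ell\,e^{-\lambda_\ell s}}{\mathbb Ee^{-\lambda_\ell\epsilon_1}} .
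$$
Under Assumption 3.1(a),
$$
P_x\phi^\sharp=\phi(x),\qquad P_x|\phi^\sharp|\le\bar\phi(x),\qquad \sup_{x\in\mathcal I}P_x(\phi^\sharp)^2<\infty .
$$

**Lemma 6.1.** *Assume 3.1(a). Let $\chi$ be a $C^1$ function with compact support in $(-\infty,u)$, and let $\eta>0$.*

*(i) There is an exponential sum $\phi$ with $\sup_{\mathcal I}|\phi-\chi|\le\eta$ and $\bar\phi(u)\le\eta$.*

*(ii) There are a kernel $k$ and an exponential sum $\phi$ with nonnegative coefficients such that*
$$
\sup_{x\in\mathcal I}\|P_xk-\chi(x)P_x\|_{TV}\le\eta,\qquad |k|\le\phi^\sharp,\qquad \phi(u)\le\eta .
$$

*Proof.* (i) We use Phragmén's discontinuous factor, familiar from proofs of Titchmarsh's convolution theorem (Yosida, 1980, Chapter VI). Put
$$
\chi_\lambda(x)=-\int\chi'(z)\big[1-\exp(-e^{\lambda(z-x)})\big]dz .
$$
The function $1-\exp(-e^t)-\mathbb I(t>0)$ is integrable, so $\chi_\lambda\to\chi$ uniformly as $\lambda\to\infty$. Expanding the outer exponential gives
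$$
\chi_\lambda(x)=\sum_{\ell\ge1}c_\ell e^{-\ell\lambda x},\qquad c_\ell=\frac{(-1)^\ell}{\ell!}\int\chi'(z)e^{\ell\lambda z}dz,
$$
with uniform convergence on $\mathcal I$. If $\chi$ vanishes beyond $u'<u$, then
$$
\sum_\ell|c_\ell|e^{-\ell\lambda u}\le\|\chi'\|_1\big(\exp(e^{-\lambda(u-u')})-1\big)\to0 .
$$
Take $\lambda$ large and truncate the series.

(ii) Since $F$ has a density, $x\mapsto P_x$ is uniformly continuous in total variation. Choose a smooth partition of unity $\pi_1,\dots,\pi_m$ on the support of $\chi$, and points $x_j$, so that $\|\chi\|_\infty\|P_x-P_{x_j}\|_{TV}\le\eta/2$ whenever $\pi_j(x)>0$. Apply (i) to $\chi\pi_j$ with tolerance $\eta/(2m)$, obtaining $\phi_j$. Then $k(s,\cdot)=\sum_j\phi_j^\sharp(s)P_{x_j}$ and $\phi=\sum_j\bar\phi_j$ have the required properties. ∎

*Proof of Lemma 3.4.* Apply Lemma 6.1(ii) to functions equal to $1$ and to $x$ on $\mathcal I$. This gives the regenerating pair. We build the stabilizer in three steps.

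*Step 1: local overlap.* Choose $a>0$ and a bounded interval $\mathcal N$ of positive length such that the density $f$ is positive almost everywhere on $\mathcal N+[-a,a]$. Fix $u\in\mathbb R$, and let $\nu$ be uniform on $u+\mathcal N$.

As $\gamma\downarrow0$, the mass $\nu\{t:f(t-x)<\gamma\}$ tends to zero uniformly in $|x-u|\le a$. So for each $\eta'>0$ there is $C'$ with $\nu h\le C'P_xh+\eta'$ for all these $x$ and all functions $0\le h\le2$. In particular, for $|x-u|\le a$,
$$
\|\nu g-P_xg\|\le C'\sqrt{V_x}+\eta',\qquad \big|\nu\|g\|^2-P_x\|g\|^2\big|\le C'\sqrt{W_x}+\eta'. \tag{6.2}
$$

*Step 2: one block.* Let $\chi$ be $C^1$ with compact support in $(-\infty,u+a/2)$, with $0\le\chi\le1$ and $\chi=1$ on $[u,u+a/4]$. We claim that for each $\eta>0$ there are a kernel $k$ and a constant $C$ such that, for all $g$ and $x\in\mathcal I$,
$$
Q_x(k,g)\le11\eta+\begin{cases}CV_x,&x<u,\\[2pt] -\tfrac12\chi(x)V_x+C\sqrt{W_x},&x\ge u.\end{cases} \tag{6.3}
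$$
In this step, constants may depend on $\eta$ but not on $x$ or $g$.

Take $k'$ and $\phi$ from Lemma 6.1(ii) for $\chi$, with $\phi(u+a/2)\le\eta$. Put $\phi_\pm(x)=\phi(x\mp a/2)$. Then
$$
\phi_+\le\eta\ \text{ on }[u+a,\infty),\qquad \phi_-\le\eta\ \text{ on }[u,\infty),\qquad (\phi^\sharp)^2\le\phi_+^\sharp\phi_-^\sharp, \tag{6.4}
$$
the last by the Cauchy–Schwarz inequality. By Lemma 6.1(i), there is an exponential sum $\psi$ with $\bar\psi(u)\le\eta$ and $|\psi-\phi_+|\le\eta$ on $\mathcal I\cap(-\infty,u-a]$. Define
$$
k(s,\cdot)=k'(s,\cdot)+\big(\phi_+^\sharp(s)-\psi^\sharp(s)\big)\nu .
$$

*Case $x>u+a$.* Here $\chi(x)=0$, and
$$
Q_x(k,g)\le2P_x|k|\le2(\phi+\phi_++\bar\psi)(x)\le6\eta .
$$

*Case $x<u$.* The measure $P_xk$ is within $\eta$ of $\chi(x)P_x+(\phi_+-\psi)(x)\nu$ in total variation. So (6.1) with $h=P_xg$ gives
$$
Q_x(k,g)\le2\eta+|\phi_+(x)-\psi(x)|\,\|\nu g-P_xg\|+3\|k\|\sqrt{V_x}.
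$$
The middle term is at most $2\eta$ if $x\le u-a$. Otherwise it is at most $2\eta+C\sqrt{V_x}$, by (6.2) with $\eta'$ small enough. Now use $C\sqrt{V_x}\le\eta+C^2V_x/(4\eta)$.

*Case $u\le x\le u+a$.* The term involving $\psi^\sharp$ contributes at most $2\eta$. Let $s\sim P_x$ and $t\sim\nu$ be independent, and put $D=\|g(s)-g(t)\|$. By (2.3), the term involving $\phi_+^\sharp$ contributes
$$
\tfrac12\mathbb E\big[\phi_+^\sharp(s)\big(\|g(t)\|^2-\|g(s)\|^2-D^2\big)\big]\le-\tfrac12\mathbb E[\phi_+^\sharp(s)D^2]+C\sqrt{W_x}+\eta .
$$
Here we centered both squared norms at $P_x\|g\|^2$, and used (6.2) for the first and Cauchy–Schwarz for the second.

For $k'$, apply (6.1) with $h=g(t)$ and average over $t$:
$$
Q_x(k',g)\le\chi(x)\,\mathbb E\langle g(t),g(s)-g(t)\rangle+2\eta+3\mathbb E[\phi^\sharp(s)D].
$$
By (2.3), (6.2) and $\mathbb ED^2\ge V_x$, the first term is at most $-\frac12\chi(x)V_x+C\sqrt{W_x}+\eta$. By (6.4),
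$$
3\mathbb E[\phi^\sharp(s)D]\le\tfrac12\mathbb E[\phi_+^\sharp(s)D^2]+\tfrac92\phi_-(x)\le\tfrac12\mathbb E[\phi_+^\sharp(s)D^2]+\tfrac92\eta .
$$
When the contributions are added, the terms in $D^2$ cancel. This proves (6.3).

*Step 3: combining the blocks.* Call $u$ *good* if for every $\delta>0$ there are $k$ and $C$ such that, for all $g$ and $x\in\mathcal I$,
$$
Q_x(k,g)\le\delta+C\sqrt{W_x}+\begin{cases}CV_x,&x<u,\\-V_x,&x\ge u.\end{cases}
$$
Every $u>R$ is good, with $k=0$.

Suppose that $u+a/4$ is good. Take its kernel for tolerance $\delta/2$, with constant $C_1$. Add $2(C_1+1)$ times the kernel in (6.3), constructed with $22(C_1+1)\eta=\delta/2$. The coefficient of $V_x$ in the resulting bound is at most $-1$ for all $x\ge u$. So $u$ is good.

After finitely many steps we reach a good $u\le-R$, and its kernels are the required stabilizers. ∎

*Proof of Lemma 4.3.* Let $F_b$ be the law of $\zeta_b$. The two terms of $q_{b,\beta}$ correspond to $\iota=b$ and $\iota=1-b$. So it suffices to show that
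$$
\|(s_bf_b)*F_b\|_1\to0,\qquad \|(s_bf_b)*F_{1-b}-s_bf_{01}\|_1\to0 .
$$

Put $h=2^{-j_b}$. The law $F_b$ has $(\delta_0+\delta_h)/2$ as a convolution factor, and $s_b(x-h)=-s_b(x)$. The first norm is therefore at most $\frac12\|f_b-f_b(\cdot-h)\|_1\le h$.

The second norm is at most $2\,\mathbb P\{s_b(U+\zeta_b+\zeta'_{1-b})\ne s_b(U+\zeta_b)\}$. The variable $\zeta'_{1-b}$ has no digit in position $j_b$. Its earlier digits sum to a multiple of the period $2h$ of $s_b$, and its later digits sum to at most $2^{-2r}h$. Since $U+\zeta_b$ is uniform modulo one, the probability is at most $2^{-2r}$. ∎

## References

Averkamp, R. and Houdré, C. (2006). Stein estimation for infinitely divisible laws. *ESAIM Probab. Stat.* 10, 269–276.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Chattopadhyay, S., Liu, S. and Panigrahi, S. (2026). On the optimality of antithetic randomization for cross-validation. arXiv:2608.08089.

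Elias, P. (1955). Coding for noisy channels. *IRE Convention Record* 3.

Fathi, M., Goldstein, L., Reinert, G. and Saumard, A. (2022). Relaxing the Gaussian assumption in shrinkage and SURE in high dimension. *Ann. Statist.* 50. arXiv:2004.01378.

Fourdrinier, D. and Wells, M. T. (2012). On improved loss estimation for shrinkage estimators. *Statist. Sci.* 27.

Hébert-Johnson, Ú., Kim, M. P., Reingold, O. and Rothblum, G. N. (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.

Liu, S., Panigrahi, S. and Soloff, J. A. (2026). Cross-validation with antithetic Gaussian randomization. *J. R. Stat. Soc. Ser. B*. arXiv:2412.14423.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* 15.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.* 54.

Monroy, B., Bacca, J. and Tachella, J. (2024). Generalized Recorrupted-to-Recorrupted: self-supervised learning beyond Gaussian noise. arXiv:2412.04648.

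Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. *Electron. J. Stat.* 18, 5405–5448.

Polyanskiy, Y., Poor, H. V. and Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* 56.

Raphan, M. and Simoncelli, E. P. (2011). Least squares estimation without priors or supervision. *Neural Comput.* 23.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

Tian, X. (2020). Prediction error after model search. *Ann. Statist.* 48, 763–784. arXiv:1610.06107.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica* 25.

Yosida, K. (1980). *Functional Analysis*, 6th ed. Springer.

Zinkevich, M. (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.
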